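# Benign Landscapes for Gaussian Mixtures with Unknown Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixtures are usually fitted by local search, and each component usually has its own unknown variance. Existing results that exclude bad local optima do not cover this case. We obtain such results on the real line, for any number $k$ of components and without separation, using kernel discrepancies as losses. For equal weights, the energy distance has no spurious local minima, and gradient flow recovers almost every mixture from almost every start. Moreover, the first $2k$ moment equations always have exactly one real solution up to relabeling, which gradient flow on the empirical moment loss finds almost surely. For arbitrary unknown weights, one extra linear parameter per component gives a Gaussian kernel loss with no spurious local minima, even where components collide or escape to infinity.

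## 1 Introduction

The problem of estimating the weights, means and variances of a univariate Gaussian mixture goes back to Pearson (1894). In practice it is solved by running a descent method on a non-convex loss. It is therefore important to know whether some natural loss guarantees that descent ends at the right mixture.

Much is known when the variances are given. When each component has its own unknown variance, we know of no global landscape guarantee for general $k$. There are two difficulties. The sample likelihood is unbounded, since one component can collapse onto a data point (Kiefer and Wolfowitz, 1956). In addition, a wide Gaussian is itself a mixture of narrow ones, and the components range over a half-plane. The total positivity arguments available for location families then do not apply directly.

We work with the maximum mean discrepancy (MMD; Gretton et al., 2012), which stays finite when a variance collapses. We begin with polynomial kernels, for which MMD is the method of moments. Next comes the energy distance, whose minimization amounts to training with the continuous ranked probability score (CRPS). Last, we use the Gaussian kernel for the full problem, where the weights are also unknown.

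**Our contribution:** In all three settings we prove that every local minimizer is global, for every $k$ and every target mixture. In the first two we also prove generic global convergence of gradient flow. The main tools are two bounds on sign changes. First, the distribution functions of two equally weighted $k$-mixtures cross at most $2k-1$ times. Second, a sum of $k$ Gaussian densities, each multiplied by an affine function, changes sign at most $2k-1$ times.

### 1.1 Related Work

Srebro (2007) asked whether the population likelihood of an equally weighted mixture has spurious local maxima. Jin et al. (2016) showed that it does, already for three unit-variance components on the line. EM converges globally for two balanced components with known covariance (Xu et al., 2016; Daskalakis et al., 2017). Zhou et al. (2025) analyze over-parameterized gradient EM for well-separated components with identity covariance. A recent preprint (arXiv:2612.34252) proves global convergence of population EM for univariate mixtures whose weights and means are fitted.

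For MMD, Alon et al. (2021) classify the critical points of the closed-form loss and appeal to the strict saddle property, a scheme we also use. They treat single Gaussians and a symmetric pair with known covariance. Logarajah et al. (2026) exclude spurious minima when weighted point masses are fitted to an atomic target under an extended totally positive kernel. To our knowledge, none of these results fits a separate variance to each mixture component.

Kalai et al. (2010) showed that a linear combination of $r$ Gaussians changes sign at most $2r-2$ times. Consequently, $4k-2$ moments determine a $k$-mixture (Moitra and Valiant, 2010). We use their device of inserting components in order of decreasing variance along the heat flow. Their bound allows $4k-3$ crossings of two distribution functions, about twice what our argument can afford. For known weights, Lindberg et al. (2021) bound the generic number of complex solutions of the first $2k$ moment equations by $(2k-1)!!\,k!$. We determine the real solutions for equal weights.

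Comparing upper and lower bounds on the zeros of a residual is a standard method in nonlinear approximation, as is the use of invariance of domain (Braess, 1986). Eliminating linear parameters is the variable projection method of Golub and Pereyra (1973).

## 2 Problem Setup

A component is a pair $\theta=(m,s)\in\mathbb H=\mathbb R\times(0,\infty)$, consisting of a mean and a variance. Its density is $\varphi_\theta$ and its distribution function is $\Phi_\theta$. For $\Theta=(\theta_1,\dots,\theta_k)$, the *uniform mixture* has density $p_\Theta=\frac1k\sum_i\varphi_{\theta_i}$ and distribution function $F_\Theta$. Entries may repeat, so all weights that are multiples of $1/k$ are included.

For uniform mixtures, our losses have the form
$$L(\Theta)=\Big\|\frac1k\sum_i\phi(\theta_i)-y\Big\|^2,\qquad \partial_s\phi=\tfrac12\partial_m^2\phi. \tag{1}$$
Here $\phi$ is a smooth map into a Hilbert space, and $y$ is the embedding of the data. Given $\Theta$, define the *witness* $U(\theta)=\langle\frac1k\sum_i\phi(\theta_i)-y,\ \phi(\theta)\rangle$. Then
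$$L(\Theta')-L(\Theta)=\frac2k\sum_i[U(\theta_i')-U(\theta_i)]+\Big\|\frac1k\sum_i[\phi(\theta'_i)-\phi(\theta_i)]\Big\|^2. \tag{2}$$
By the heat equation in (1), $\Theta$ is a critical point exactly when
$$\partial_mU(\theta_i)=\partial_m^2U(\theta_i)=0\quad\text{for all } i. \tag{3}$$

**Definition 1.** A local minimizer, strict or not, is *spurious* if it is not a global minimizer. A critical point is a *strict saddle* if its Hessian has a negative eigenvalue.

We use two known results on dynamics. A gradient trajectory of a real-analytic function that stays in a compact set converges to a critical point (Łojasiewicz, 1984). If a $C^1$ self-map has an everywhere invertible Jacobian, only a null set of orbits converges to fixed points whose Jacobian has an eigenvalue of modulus above one (Lee et al., 2019). Applying the second result to the time-one map of the flow gives the following principle.

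**(G)** Suppose $L$ is analytic, each forward trajectory of $\dot\Theta=-\nabla L$ stays in a compact subset of the domain, and all critical points other than global minimizers are strict saddles. Then the flow converges to a global minimizer from almost every start.

Let $S(f)$ be the number of sign changes of $f$. It is the supremum of those $r$ for which there are $x_0<\dots<x_r$ with $f(x_{j-1})f(x_j)<0$ for all $j$. Write $T_sf=f*\varphi_{0,s}$. Three properties are standard.

- **(S1)** $S$ is lower semicontinuous under pointwise convergence.
- **(S2)** $S(T_sf)\le S(f)$ for bounded measurable $f$ (Karlin, 1968).
- **(S3)** A nonzero, continuous, rapidly decaying $f$ that is orthogonal to all polynomials of degree below $r$ has $S(f)\ge r$. Otherwise one of these polynomials would share its sign pattern.

Finally, if $\Theta\in\mathbb H^n$ has distinct entries $\theta_1,\dots,\theta_r$ with multiplicities $n_1,\dots,n_r$, put
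$$G_\Theta=\Big\{\sum_{i=1}^rP_i\,\varphi_{\theta_i}:\ P_i\text{ a polynomial},\ \deg P_i<2n_i\Big\}=\operatorname{span}\{\partial_m^j\varphi_{\theta_i}:0\le j<2n_i\}.$$
The polynomials $P_i$ are unique. Indeed, among the nonzero terms, the one with the largest variance, and then the largest mean, dominates as $x\to\infty$. Hence $\dim G_\Theta=2n$.

## 3 Theoretical Results

We consider the polynomial kernel in Section 3.1, the energy kernel in Section 3.2 and the Gaussian kernel in Section 3.3. The proofs rely on three facts, which are Lemmas 4–6 of Appendix B.

- **(A)** If $\Theta\in\mathbb H^n$, every $g\in G_\Theta$ has $S(g)\le2n-1$.
- **(B)** If $\Theta\in\mathbb H^n$, every nonzero continuous $f$ of polynomial growth that is orthogonal to $G_\Theta$ has $S(f)\ge2n$.
- **(C)** If $\Theta,\Theta'\in\mathbb H^k$, then $S(F_\Theta-F_{\Theta'})\le2k-1$.

### 3.1 Uniform Mixture with a Polynomial Kernel

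The moments of $N(m,s)$ are the polynomials $H_j(m,s)$ defined by $e^{mz+sz^2/2}=\sum_jH_j(m,s)z^j/j!$. Let
$$M(\Theta)=\Big(\frac1k\sum_iH_j(\theta_i)\Big)_{j=1}^{2k},\qquad L(\Theta)=(M(\Theta)-y)^TW(M(\Theta)-y),$$
where $W$ is positive definite. The choice $W=\operatorname{diag}\binom{2k}{j}$ gives the squared MMD for the kernel $(1+xx')^{2k}$. The loss is a polynomial, and we minimize it over all of $(\mathbb R^2)^k$. In this subsection, variances may therefore become negative.

**Theorem 1.** *Fix $k\ge1$ and $W$.*

*(a) For every $y\in\mathbb R^{2k}$, the system $M(\Theta)=y$ has exactly one real solution up to relabeling, and it depends continuously on $y$. The Jacobian $DM(\Theta)$ is invertible whenever the entries of $\Theta$ are distinct.*

*(b) For every $y$, every local minimizer of $L$ solves this system.*

*(c) For almost every $y$, all other critical points are strict saddles, and gradient flow converges to a solution from almost every start.*

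*Proof.* Adding $c$ to all variances multiplies the generating function by $e^{cz^2/2}$, which changes $M$ by an invertible affine map. In the first two steps we may thus assume that all variances are positive.

*Uniqueness.* Suppose $M(\Theta)=M(\Theta')$. Integration by parts shows that $F_\Theta-F_{\Theta'}$ is orthogonal to all polynomials of degree below $2k$. By (C) and (S3), it vanishes. Distinct Gaussians are linearly independent, so $\Theta'$ is a relabeling of $\Theta$.

*Jacobian.* Let $\Theta$ have distinct entries, and suppose $\lambda^TDM(\Theta)=0$. With $P(x)=\sum_{j=1}^{2k}\lambda_jx^j$ we have
$$\partial_m\int P\varphi_\theta=\int P'\varphi_\theta,\qquad \partial_s\int P\varphi_\theta=\frac12\int P'\,\partial_m\varphi_\theta .$$
So $P'$ is orthogonal to $G_\Theta$. Its degree is below $2k$, and (B) gives $\lambda=0$.

*Properness.* The polynomials satisfy $H_j(\tau m,\tau^2s)=\tau^jH_j(m,s)$. By uniqueness, $M$ vanishes only at the origin. Hence $|M|$ is bounded below by a positive constant on the compact set $\max_i(|m_i|+|s_i|^{1/2})=1$. Scaling shows that $|M(\Theta)|\to\infty$ as $|\Theta|\to\infty$. Thus $M$ is proper, and in particular closed.

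*Existence.* Let $\Delta$ be the set of tuples with a repeated entry. Its image $M(\Delta)$ is closed and semialgebraic, of dimension at most $2k-2$. So $\Omega=\mathbb R^{2k}\setminus M(\Delta)$ is open, dense and connected. The image of $M$ meets $\Omega$ in a relatively closed set, which is also open and nonempty by the Jacobian step. The image therefore contains $\Omega$. Being closed, it equals $\mathbb R^{2k}$.

We have shown that $M$ induces a continuous closed bijection from unordered $k$-tuples to $\mathbb R^{2k}$, that is, a homeomorphism. This proves (a). The quotient by relabeling is an open map, so $M$ is open. If $M(\Theta)\neq y$, then every neighborhood of $\Theta$ contains a tuple whose moments are closer to $y$. This proves (b).

Appendix A.1 proves the claim about strict saddles. Properness makes the sublevel sets of $L$ compact, so (G) completes (c). ∎

Theorem 1 applies directly to finite samples. The first $2k$ empirical moments of $N\ge2k$ independent draws from a density have a joint density, because the power-sum map has full rank almost everywhere. Hence, for *every* uniform mixture, gradient flow from a random start with a density almost surely finds the unique moment estimator. By (a), this estimator is consistent, and its error is $O_P(N^{-1/2})$ if the true components are distinct. The number $2k$ is optimal for every mixture, since perturbing the last moment gives another mixture with the same first $2k-1$ moments.

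There is also a multivariate consequence. Take a uniform mixture of distinct Gaussians $N(\mu_i,\Sigma_i)$ in $\mathbb R^d$. Its projection on $u$ has parameters $\Theta(u)=(u^T\mu_i,\,u^T\Sigma_iu)_i$ and moments $y(u)$. For almost every $u$, the entries of $\Theta(u)$ are distinct. Differentiating $M(\Theta(u))=y(u)$ once and twice gives linear systems with the invertible matrix $DM(\Theta(u))$, whose solutions contain all $\mu_i$ and $2\Sigma_i$. Thus one univariate problem without spurious minima, followed by linear algebra, recovers the mixture from its moments of order at most $2k$.

### 3.2 Uniform Mixture with the Energy Kernel

The polynomial loss depends on $k$ and involves high moments. The energy distance has neither drawback, and it keeps the variances positive. For a target $\Theta^*\in\mathbb H^k$ it is, up to a factor of two,
$$L(\Theta)=\int(F_\Theta-F_{\Theta^*})^2=\mathbb E|X-Y|-\tfrac12\mathbb E|X-X'|-\tfrac12\mathbb E|Y-Y'|.$$
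Here $X,X'\sim p_\Theta$ and $Y,Y'\sim p_{\Theta^*}$ are independent. Each expectation is an average of terms $\mathbb E|N(m,s)|$ with $s>0$ (Grimit et al., 2006). So $L$ has a closed form and is analytic on $\mathbb H^k$.

**Theorem 2.** *Let $k\ge1$.*

*(a) For every $\Theta^*\in\mathbb H^k$, every local minimizer of $L$ is a relabeling of $\Theta^*$. So is every critical point with distinct entries.*

*(b) For almost every $\Theta^*$, all other critical points are strict saddles, and gradient flow converges to a relabeling of $\Theta^*$ from almost every start.*

*Proof.* The loss has the form (1) with $\phi(\theta)=\Phi_\theta-\Phi_{0,1}\in L^2(\mathbb R)$. Writing $D=F_\Theta-F_{\Theta^*}$, we have
$$\partial_m^{j}U(\theta)=-\int D\,\partial_m^{j-1}\varphi_\theta,\qquad j\ge1. \tag{4}$$
For (a) it suffices to show that $D$ is orthogonal to $G_\Theta$. A nonzero $D$ would then have at least $2k$ sign changes by (B), contradicting (C). At a critical point with distinct entries, orthogonality follows from (3) and (4).

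Now let $\Theta$ be a local minimizer in which $\theta$ occurs $\nu$ times, and fix $1\le j\le2\nu$. Taylor's formula and the heat equation give
$$\phi\big(\theta+(\tau\alpha,\tau^2\beta)\big)=\sum_{i=0}^{j}\frac{\tau^i}{i!}H_i(\alpha,\beta)\,\partial_m^i\phi(\theta)+O(\tau^{j+1}).$$
Apply Theorem 1(a) with $\nu$ components. For either sign, it provides $(\alpha_l,\beta_l)_{l\le\nu}$ whose moment vector is $\pm$ the $j$th unit vector of $\mathbb R^{2\nu}$. Replace the copies of $\theta$ by the points $\theta+(\tau\alpha_l,\tau^2\beta_l)$, which lie in $\mathbb H$ for small $\tau>0$. The sum of the embeddings changes by
$$\pm\frac{\nu\tau^j}{j!}\,\partial_m^j\phi(\theta)+O(\tau^{j+1}).$$
By (2), the loss changes by $\pm\frac{2\nu\tau^j}{k\,j!}\partial_m^jU(\theta)+O(\tau^{j+1})$. Local minimality forces $\partial_m^jU(\theta)=0$. This holds for every entry and all $1\le j\le2\nu$, so (4) gives $D\perp G_\Theta$. Part (b) is proved in Appendix A.2. ∎

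Theorem 2 covers the three-component mixtures on which Jin et al. (2016) show that the likelihood fails. Under the energy distance these mixtures have no spurious minimum, even though the variances must now be learned as well.

### 3.3 General Mixture with a Gaussian Kernel

Let $p$ be any mixture of at most $k$ Gaussians, with arbitrary weights. For the kernel $e^{-(x-x')^2/2\sigma^2}$, the squared MMD between $q$ and $p$ equals $\sqrt{2\pi}\,\sigma\,\|T_{\sigma^2/2}(q-p)\|_2^2$. The kernel thus adds $\sigma^2/2$ to every variance. We use these shifted variances as coordinates and let them range over $(0,\infty)$. Every bandwidth then reduces to the $L^2$ loss.

We give each component one extra linear parameter and fit
$$q(x)=\sum_{i=1}^k(a_i+b_ix)\,\varphi_{\theta_i}(x),\qquad a_i,b_i\in\mathbb R .$$
The best coefficients solve a linear system of size $2k$. The remaining loss is
$$R(\Theta)=\min_{q\in G_\Theta}\|q-p\|_2^2 . \tag{5}$$
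By linear independence, $R(\Theta)=0$ exactly when $\Theta$ contains every component of $p$. In that case the $a_i$ are the true weights and the $b_i$ vanish.

A descent method could also fail by approaching a collision, a zero variance, or infinity. We include these limits in the domain. Formula (5) already makes sense for repeated entries. Let $\widehat{\mathbb H}=\mathbb H\cup\{\infty\}$ be the one-point compactification, in which $s\to0$ also counts as tending to $\infty$. Define $R$ on $\widehat{\mathbb H}^k$ by discarding the entries equal to $\infty$.

**Theorem 3.** *Let $p$ be any mixture of at most $k$ Gaussians. Then $R$ is continuous on the compact space $\widehat{\mathbb H}^k$, and every local minimizer of $R$ on this space has $R=0$.*

*Proof.* Continuity is proved in Appendix A.3. Fix $\Theta$, let $q$ attain the minimum in (5), and suppose that $f=q-p\ne0$. We find a smaller loss arbitrarily close to $\Theta$.

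Call a pair $(\Theta',q')$ *full* if $\Theta'\in\mathbb H^k$ and $q'\in G_{\Theta'}$, but this membership fails after deleting any one entry of $\Theta'$.

Suppose first that $(\Theta,q)$ is not full. Then some entry, possibly $\infty$, is not needed to represent $q$. The analytic function $\theta\mapsto\int f\varphi_\theta$ is not identically zero, so it is nonzero on a dense subset of $\mathbb H$. Move the spare entry to a nearby point $\theta$ of this subset. The new space contains both $q$ and $\varphi_\theta$, so the loss strictly decreases.

Suppose now that $(\Theta,q)$ is full, and regard tuples as unordered. By Theorem 1(a), unordered $k$-tuples in $\mathbb H$ form a topological manifold of dimension $2k$. By Lemma 7, the $2k$-dimensional space $G_{\Theta'}\subset L^2$ varies continuously with $\Theta'$. The pairs $(\Theta',q')$ with $q'\in G_{\Theta'}$ therefore form a topological manifold of dimension $4k$.

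The same lemma, applied to $(k-1)$-tuples, shows that a limit of non-full pairs is non-full. So the full pairs form an open set $\mathcal O$. In a full pair, $q'$ determines $\Theta'$, because an entry of multiplicity $\nu$ carries a polynomial of degree $2\nu-2$ or $2\nu-1$.

The residual $f$ lies in $G_\Xi$ for a tuple $\Xi$ of length $2k$, so $S(f)<4k$ by (A). Lemma 5 provides a continuous linear map $\Lambda:L^2\to\mathbb R^{4k}$ and a vector $\varepsilon\in\{\pm1\}^{4k}$ such that
$$\langle f,g\rangle=\varepsilon^T\Lambda g,\qquad \Lambda\text{ is injective on }G_\Xi\text{ for every }\Xi\in\mathbb H^{2k}.$$
For two pairs $(\Theta',q')$ and $(\Theta'',q'')$, the difference $q'-q''$ lies in $G_{(\Theta',\Theta'')}$. Hence $(\Theta',q')\mapsto\Lambda q'$ is continuous and injective on $\mathcal O$. By Brouwer's invariance of domain, it is a homeomorphism onto an open subset of $\mathbb R^{4k}$.

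For small $\tau>0$ there is thus a pair $(\Theta_\tau,q_\tau)$, tending to $(\Theta,q)$, with $\Lambda(q_\tau-q)=-\tau\varepsilon$. The spaces $G_{(\Theta,\Theta_\tau)}$ converge to $G_{(\Theta,\Theta)}$ by Lemma 7, and $\Lambda$ is injective on the limit. It follows that $\|q_\tau-q\|_2=O(\tau)$. Therefore
$$R(\Theta_\tau)\le\|f+(q_\tau-q)\|_2^2=R(\Theta)-8k\tau+O(\tau^2)<R(\Theta).\qquad∎$$

As a result, exact local search of any radius succeeds from every start. Fix a metric for $\widehat{\mathbb H}^k$ and any $\delta>0$, and repeatedly move to a minimizer of $R$ in the closed $\delta$-ball around the current point. An accumulation point of the iterates minimizes $R$ on its own $\delta/2$-ball, so it has zero loss. Some iterate lies within $\delta$ of it. The search therefore recovers $p$ in finitely many steps.

## 4 Conclusions

Unknown variances need not create spurious minima for univariate Gaussian mixtures. With equal weights, both moment matching and the energy distance are free of them. With unknown weights, the same holds for the Gaussian kernel after a mild over-parameterization.

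Several questions remain. We give no convergence rates, and Theorems 2 and 3 concern population losses. For Theorem 3 we proved convergence of exact local search only, and not of gradient flow. We also do not know whether some kernel allows the parameters $b_i$ to be dropped.

## A Proofs of Main Results

### A.1 End of Proof of Theorem 1

By (a), a critical point with nonzero loss has a repeated entry $\theta$. Replace two of its copies by $\theta\pm\tau v$. By (2), the loss changes by $\frac2k\tau^2v^T\nabla^2U(\theta)v+O(\tau^4)$. The heat equation and (3) give
$$\det\nabla^2U(\theta)=-\tfrac14\big(\partial_m^3U(\theta)\big)^2.$$
So the critical point is a strict saddle unless $\partial_m^3U(\theta)=0$.

Fix multiplicities $n_1,\dots,n_r$ that sum to $k$, with $n_1\ge2$. For distinct $\theta_1,\dots,\theta_r$, let $\Theta$ be the corresponding tuple and define
$$\Psi(\theta_1,\dots,\theta_r;y)=\Big(\big(\partial_mU(\theta_i),\partial_m^2U(\theta_i)\big)_{i\le r},\ \partial_m^3U(\theta_1)\Big)\in\mathbb R^{2r+1}. \tag{6}$$
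We claim that its derivative in $y$ is surjective.

As $y$ varies, $U$ ranges affinely over the span of $H_1,\dots,H_{2k}$. Modulo constants, this span is invariant under shifts of $s$, so we may take all $s_i>0$. We then have $\partial_m^jU(\theta)=\int P'\,\partial_m^{j-1}\varphi_\theta$, where $P'$ ranges over all polynomials of degree below $2k$. A linear dependence among the functionals in (6) would give a nonzero
$$g=c\,\partial_m^2\varphi_{\theta_1}+\sum_{i\le r}\big(c_i\varphi_{\theta_i}+c_i'\,\partial_m\varphi_{\theta_i}\big)\in G_\Theta \tag{7}$$
orthogonal to all these polynomials. This contradicts (A) and (S3).

The zero set of $\Psi$ is therefore a smooth manifold of dimension $2r+2k-(2r+1)=2k-1$. Its projection to the $y$-coordinates is a null set in $\mathbb R^{2k}$. There are finitely many multiplicity patterns, so the proof is complete. ∎

### A.2 End of Proof of Theorem 2

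*Strict saddles.* By part (a), a critical point with nonzero loss has a repeated entry. We repeat the argument of A.1 with $\Theta^*$ as the parameter, restricted to the full-measure set where its entries are distinct. Only the surjectivity of the derivative of (6) needs a new proof.

If it failed, (4) would give a nonzero $g$ of the form (7) for which $\int(F_\Theta-F_{\Theta^*})g$ has zero gradient in $\Theta^*$. The derivatives in $m_j^*$ and $s_j^*$ are
$$\frac1k\int g\,\varphi_{\theta_j^*}\qquad\text{and}\qquad\frac1{2k}\int g\,\partial_m\varphi_{\theta_j^*}.$$
So $g\perp G_{\Theta^*}$, and $S(g)\ge2k$ by (B). This contradicts (A).

*Compactness.* Choose $\rho_0$ so that the target has mass at most $0.05/k$ outside $[-\rho_0,\rho_0]$. Suppose $\rho=|m_i|+\sqrt{s_i}>\rho_0$. The model gives mass at least $0.15/k$ to $(\rho,\infty)$ or to $(-\infty,-\rho)$. Hence $L\ge(0.1/k)^2(\rho-\rho_0)$. Since $L$ decreases along the flow, all $|m_i|$ and $s_i$ stay bounded.

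Next, (2), (4) and the heat equation give
$$\frac{\partial L}{\partial s_i}=\frac1k\int(p_{\Theta^*}-p_\Theta)\varphi_{\theta_i}\le\frac1k\Big(\|p_{\Theta^*}\|_\infty-\frac1{k\sqrt{4\pi s_i}}\Big).$$
The flow therefore increases any variance that is below a fixed positive threshold. Each trajectory stays in a compact subset of $\mathbb H^k$, and (G) applies. ∎

### A.3 End of Proof of Theorem 3

Let $\Theta_t\to\Theta$ in $\widehat{\mathbb H}^k$. It suffices to prove that $R(\Theta_t)\to R(\Theta)$ along a subsequence of any given subsequence.

Identify $(m,s)$ with the affine map $x\mapsto m+\sqrt s\,x$. This makes $\mathbb H$ a group. It acts unitarily on $L^2$ by $(\gamma g)(x)=s^{-1/4}g((x-m)/\sqrt s)$, and $\gamma G_\Xi=G_{\gamma\Xi}$. For all $g,h\in L^2$,
$$\langle\gamma g,h\rangle\to0\quad\text{as }\gamma\to\infty. \tag{8}$$
By density it is enough to check this for bounded, compactly supported functions. For these the inner product is $O(\min\{s^{1/4},s^{-1/4}\})$, and it vanishes when $s$ is bounded and $|m|$ is large.

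Pass to a subsequence on which each $\theta_{i,t}^{-1}\theta_{j,t}$ either converges in $\mathbb H$ or tends to $\infty$. Convergence is an equivalence relation, which divides the entries into clusters. The entries with finite limits, if any, form one cluster. By Lemma 7, its space converges to $G_\Theta$.

The space of any other cluster is the image, under some $\gamma_t\to\infty$, of a convergent sequence of finite-dimensional spaces, again by Lemma 7. By (8), the spaces of different clusters are asymptotically orthogonal, and those of the escaping clusters are asymptotically orthogonal to $p$. Hence the norm of the projection of $p$ on $G_{\Theta_t}$ tends to that of its projection on $G_\Theta$. ∎

## B Lemmas

**Lemma 4.** *If $\Theta\in\mathbb H^n$ and $g\in G_\Theta$, then $S(g)\le2n-1$.*

*Proof.* We use induction on the number $r$ of distinct entries. For $r=1$, the bound follows from the degree of the polynomial.

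Let $r>1$. By (S1) we may assume that the $r$ variances are distinct. Let $(m,s)$ be the entry of smallest variance, and let $\nu$ be its multiplicity. Write
$$g=T_sg_0+\sum_{j<2\nu}c_j\,\partial_m^j\varphi_{m,s},$$
where $g_0$ is built from the other entries, with their variances reduced by $s$. By induction, $S(g_0)\le2(n-\nu)-1$.

A step function with $2\nu$ equal steps on $[m,m+\eta)$ can have any prescribed moments of order below $2\nu$. This is because no nonzero polynomial of degree below $2\nu$ integrates to zero on $2\nu$ disjoint intervals. Choose such a function $h_\eta$ with $\int(x-m)^jh_\eta=j!\,c_j$. By scaling, $\|h_\eta\|_1=O(\eta^{1-2\nu})$.

Let $g_\eta$ equal $h_\eta$ on $[m,m+\eta)$ and $g_0$ elsewhere. Expand $t\mapsto\varphi_{t,s}(x)$ around $m$ with a remainder of order $2\nu$. This gives $T_sg_\eta(x)=g(x)+O(\eta)$.

The sign sequence of $g_\eta$ arises from that of $g_0$ by a deletion, followed by the insertion of one block of at most $2\nu$ signs. The deletion adds no sign changes. The insertion adds at most $2\nu$:

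- Between equal signs, the new count is even and at most $2\nu+1$.
- Between opposite signs, the count rises from one to at most $2\nu+1$.
- At an end of the sequence, at most $2\nu$ new adjacent pairs appear.

Hence $S(g_\eta)\le2n-1$. Now apply (S2), and let $\eta\to0$ using (S1). ∎

**Lemma 5.** *Let $f\ne0$ be continuous, of polynomial growth, with $S(f)<2n$. There are a partition of $\mathbb R$ into intervals $I_1,\dots,I_{2n}$ and a vector $\varepsilon\in\{\pm1\}^{2n}$ with the following properties. The map $\Lambda g=(\int_{I_j}|f|g)_{j\le 2n}$ satisfies $\int fg=\varepsilon^T\Lambda g$. For every $\Theta\in\mathbb H^n$, it is a bijection from $G_\Theta$ to $\mathbb R^{2n}$. In particular, $f$ is not orthogonal to $G_\Theta$.*

*Proof.* Partition $\mathbb R$ into $S(f)+1$ intervals, on each of which $f$ keeps one weak sign and is not identically zero. Subdivide at points where $f\ne0$ until there are $2n$ intervals, and let $\varepsilon_j$ be the sign on $I_j$.

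A nonzero $g\in G_\Theta$ is analytic, so its zeros are isolated. If $\Lambda g=0$, then $g$ takes both signs in each $I_j$. This gives $S(g)\ge2n$, contradicting Lemma 4. So $\Lambda$ is injective on $G_\Theta$, and hence bijective. For the last claim, choose $g$ with $\Lambda g=\varepsilon$. ∎

**Lemma 6.** *Let $V=\sum_{j=1}^rc_j\Phi_{\theta_j}$ with all $c_j\in\{\pm1\}$. Then*
$$Z(V):=\sum_{l\in\mathbb Z}S(V-l)\le r-1.$$
*In particular, taking $V=k(F_\Theta-F_{\Theta'})$ gives (C).*

*Proof.* The functional $Z$ inherits (S1) and (S2). For $r=1$, the function $V$ lies strictly between two consecutive integers, so $Z(V)=0$.

Let $r>1$. By (S1) we may assume that the variances are distinct, with $s_r$ the smallest. Then
$$V=T_{s_r}\big(V_0+c_r\mathbf 1_{[m_r,\infty)}\big),$$
where $V_0$ is a sum of $r-1$ terms of the same type. It is analytic and nonconstant. By (S1) we may perturb $m_r$ and assume that $V_0(m_r)\notin\mathbb Z$.

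The count $Z(V_0)$ is now the sum of the counts on the two sides of $m_r$. Adding the integer $c_r$ on the right side permutes the integer levels, so it leaves the count there unchanged. The jump at $m_r$ crosses exactly one integer. By (S2) and induction, $Z(V)\le Z(V_0)+1\le r-1$. ∎

In the last lemma, finite-dimensional spaces are said to converge if they have bases that converge to a basis of the limit.

**Lemma 7.** *If $\Theta_t\to\Theta$ in $\mathbb H^n$, then $G_{\Theta_t}\to G_\Theta$ in $L^2$.*

*Proof.* Put $e_\theta(z)=e^{mz+sz^2/2}$. For $\Theta\in(\mathbb R^2)^n$ with distinct entries $\theta_i$ of multiplicities $n_i$, let $\mathcal E_\Theta$ consist of the functions $\sum_iP_ie_{\theta_i}$ with real polynomials of degree below $2n_i$. When $\Theta\in\mathbb H^n$, these are the transforms $\int e^{zx}g(x)\,dx$ of the elements of $G_\Theta$. Let $\|E\|_A=\sup_{z\in\mathbb C}|E(z)|e^{-A|z|^2}$.

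The spaces attached to distinct points form a direct sum. It therefore suffices to treat the case where all $n$ entries tend to one point $\theta=(m,s)$. We show by induction on $n$ that $\mathcal E_{\Theta_t}$ converges to $\mathcal E_\Theta$ in $\|\cdot\|_A$ for every $A>|s|/2$. If $s>0$, we also show convergence in $L^2$ of the imaginary axis. The case $n=1$ is clear.

For $n>1$, let $\mathcal K$ be the compact set of $n$-tuples in $\mathbb R^2$ with centroid zero and $\max_i(|m_i|+|s_i|^{1/2})=1$. All multiplicities in $\mathcal K$ are below $n$. By induction, $\Xi\mapsto\mathcal E_\Xi$ is continuous on $\mathcal K$ in the norm with $A=1$.

No nonzero $E\in\mathcal E_\Xi$ vanishes to order $2n$ at the origin. Otherwise $e^{z^2}E(z)$ would be the transform of a function covered by Lemma 4 whose moments of order below $2n$ all vanish, contradicting (S3). So $\mathcal E_\Xi$ has a unique basis
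$$E_{\Xi,j}(z)=z^j+O(z^{2n}),\qquad 0\le j<2n,$$
and this basis is continuous in $\Xi$. Compactness and the Schwarz lemma give, uniformly on $\mathcal K$,
$$|E_{\Xi,j}(z)-z^j|\le C|z|^{2n}e^{|z|^2}.$$

Let $\bar\theta_t$ be the centroid of $\Theta_t$. If all entries of $\Theta_t$ coincide, use the basis $z^je_{\bar\theta_t}$. Otherwise $\Theta_t$ is obtained from some $\Xi_t\in\mathcal K$ by the scaling $(m,s)\mapsto(\tau_tm,\tau_t^2s)$, with $\tau_t\to0$, followed by translation by $\bar\theta_t$. The functions $e_{\bar\theta_t}(z)\,\tau_t^{-j}E_{\Xi_t,j}(\tau_tz)$ then form a basis of $\mathcal E_{\Theta_t}$. For $\tau_t\le1$, they differ from $z^je_{\bar\theta_t}(z)$ by at most
$$C\tau_t\,|z|^{2n}e^{\tau_t^2|z|^2}\,|e_{\bar\theta_t}(z)|.$$
Hence they converge to $z^je_\theta$ in each of the stated norms. Plancherel's theorem completes the proof. ∎
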